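# Worst Case Error Probability of Principal Components Null Space Analysis for Log-Concave Classes

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the two class error probability of principal component null space analysis (PCNSA) when the query has a log-concave density with a given mean and nonsingular covariance. For any fixed classifier, we determine the largest possible error probability up to a universal factor and a universal rescaling of the decision threshold. The result holds in every dimension and for all positions of the means and the approximate null spaces (ANS). It also holds under a prescribed lower bound on the curvature of the whitened log-density, with Gaussian classes as an endpoint. To the same accuracy, a worst class is Gaussian in all directions but one, along which it is exponential or truncated Gaussian. When the ANS variances satisfy an explicit smallness condition, we obtain closed form upper and lower bounds that differ by a universal factor per ANS dimension. These extend the Gaussian bound of Vaswani and Chellappa and remove its logarithmic loss at low noise.**

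## I. Introduction

Image classes often vary along very different directions. PCNSA, introduced by Vaswani and Chellappa [1], exploits this by measuring the distance to each class only in its ANS, the subspace where that class varies least. Their main theorem [1, Theorem 2] is an upper bound on the error probability for Gaussian classes. They treat non-Gaussian classes only for a one-dimensional ANS, because their general proof needs a rotation that makes the coordinates independent. They give no lower bound.

In this paper, we treat all log-concave classes and all ANS dimensions, and we prove bounds in both directions. The model includes Gaussians, linear mixtures of independent Laplacian or exponential sources, and uniform distributions on convex bodies.

### A. Related Work

For Gaussian classes, the error probability can be computed numerically [2]. Low noise bounds for Gaussian subspace classification are given in [3], [4], and two-sided estimates of Gaussian small ball probabilities in [5]. If only two moments are known, the worst case probability of a quadratic region is given by a semidefinite program [6]. Under log-concavity, exact worst cases are known for one linear feature [7], [8].

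In higher dimensions, the main tools are Paouris' inequality [9], [10] and the slicing theorem of Klartag and Lehec [11]. Small ball bounds that are uniform in the center appear in [12], [13]. Letwin [14] found the sharp variance bound for quadratic forms, and a dimension-free Poincaré inequality is now known; see, e.g., [15], [16]. The closest recent result is that of Brazitikos and Milman [17, Theorem 1.2], which bounds the probability of an ellipsoid centered at the mean. We compare with it in Section III-C.

The PCNSA error region can be thin, far from the mean and nonconvex, all at once. To our knowledge, earlier results do not determine the worst case probability of such a region, or even of a general off-center ellipsoid, to the accuracy obtained here.

Our key step, Lemma 3, shows that the cost of being far and the cost of being thin add, each with coefficient one. Its proof uses Knothe's map [18] and keeps the Jacobian remainder, as in quantitative transport inequalities [19]. The new ingredient is to start the transport from a reweighted density, whose weight solves a Stein equation [20]. We also use the entropy form of slicing [21] and reverse water-filling [22].

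### B. Problem Formulation

Let $\mathbf X\in\mathbb R^L$ be a class 1 query in PCA space, with mean $\mu_1$ and covariance $\Sigma_1\succ0$. Let the orthonormal columns of $(N_i)_{L\times M_i}$ span the ANS of class $i$. The class distances and the error event are

$$d_i(\mathbf X)=\|N_i^T(\mathbf X-\mu_i)\|,\qquad E_1(t)=\{d_2(\mathbf X)<t\,d_1(\mathbf X)\}.\tag{1}$$

Ordinary PCNSA has $t=1$. Other thresholds arise in the new class test of [1, Section VI-A]. Class 2 queries are handled symmetrically.

We work with $\mathbf Z=\Sigma_1^{-1/2}(\mathbf X-\mu_1)$ and write, from now on,

$$d_i(z)=\|A_iz-\beta_i\|.\tag{2}$$

For (1), $A_i=N_i^T\Sigma_1^{1/2}$, $\beta_1=0$ and $\beta_2=N_2^T(\mu_2-\mu_1)$. The letters $c,C$ denote positive universal constants that may change from line to line.

### C. Paper Organization

Section II describes the class model. The error bounds are stated in Section III and compared with those of [1] in Section IV. Section V concludes. Proofs of the theorems are in the Appendix.

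## II. Log-Concave Class Model

### A. Assumptions

Fix $\eta\in[0,1]$. Let $\mathcal F_\eta$ be the set of densities $f$ of $\mathbf Z$ that satisfy the following.

1) The mean is zero and the covariance is $I$.
2) The function $f(z)e^{\eta\|z\|^2/2}$ is log-concave.

Thus $\eta=0$ allows every log-concave class, and the Gaussian belongs to every $\mathcal F_\eta$. We study

$$P^*_\eta(t)\triangleq\sup_{f\in\mathcal F_\eta}P(E_1(t)).$$

### B. Least Favorable Densities

Define a scalar variable $\zeta$ of mean zero and variance one, and numbers $b,s_0$, as follows.

1) If $\eta=0$, then $\zeta+1$ is standard exponential and $b=s_0=1$.
2) If $0<\eta<1$, take a standard normal $G$ and choose $x_0$ with $\mathrm{Var}(G\mid G\ge x_0)=\eta$. Let $\bar x=\mathbb E[G\mid G\ge x_0]$. Then $\zeta$ is $(G-\bar x)/\sqrt\eta$ conditioned on $G\ge x_0$, with $b=\sqrt\eta\,\bar x$ and $s_0=(\bar x-x_0)/\sqrt\eta$.
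3) If $\eta=1$, then $\zeta$ is standard normal, $b=0$ and $s_0=\infty$.

In each case, $\zeta$ has density $g(s)=g(0)e^{-J(s)}$ on $s\ge-s_0$, where

$$J(s)\triangleq bs+\eta s^2/2.$$

For $\eta<1$, the usual formulas for truncated normal moments (or direct inspection, if $\eta=0$) give

$$g(-s_0)=b,\qquad bs_0=1-\eta.\tag{3}$$

For a unit vector $u$, let $P_u$ be the law of $\zeta u+(I-uu^T)\mathbf G$, where $\mathbf G\sim\mathcal N(0,I)$ is independent of $\zeta$. Its density belongs to $\mathcal F_\eta$. When $\eta=1$, it is Gaussian, so both sides of the bounds below apply to the Gaussian class itself.

## III. Two Class Error Probability

We begin with a closed form result in the parameters used in [1]. We then give the general theorem from which it follows.

### A. Small ANS Variances

Consider the distances (1). As in PCNSA, assume $\Sigma_1N_1=N_1\Lambda$ with $\Lambda$ diagonal, and let $\lambda$ be the largest entry of $\Lambda$. Let $\sigma_1^2\ge\dots\ge\sigma_{M_2}^2$ be the eigenvalues of $N_2^T\Sigma_1N_2$. Let $\alpha_j$ be the coordinates of $\beta_2$ in the corresponding orthonormal eigenbasis.

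*Theorem 1:* Let $\eta\in[0,1]$ and $1\le m\le M_2$. Define $r\ge0$ and $\omega,\Delta>0$ by

$$r^2=\sum_{j=1}^m\frac{\alpha_j^2}{\sigma_j^2},\qquad J(r+\omega)=J(r)+m,\qquad \Delta^2=\operatorname{tr}\Lambda+\lambda\omega(2r+\omega).$$

If $\sigma_m\ge\Delta/\omega$, then

$$P^*_\eta(1)\le e^{-J(r)}\prod_{j=1}^m\frac{C\Delta}{\sqrt m\,\sigma_j}.\tag{4}$$

If $m=M_2$ and $\sigma_m\ge2\Delta/\min(\omega,\sqrt m)$, then also

$$P^*_\eta(1)\ge\sup_uP_u(E_1(1))\ge e^{-J(r)}\prod_{j=1}^m\frac{c\Delta}{\sqrt m\,\sigma_j}.\tag{5}$$

*Proof:* See Appendix.

The factor $e^{-J(r)}$ is exactly the same in (4) and (5). At the two ends of the model, the quantities are as follows.

| Class | $e^{-J(r)}$ | $\omega$ | $\Delta^2$ |
|---|---|---|---|
| Log-concave ($\eta=0$) | $e^{-r}$ | $m$ | $\operatorname{tr}\Lambda+m(m+2r)\lambda$ |
| Gaussian ($\eta=1$) | $e^{-r^2/2}$ | $\sqrt{r^2+2m}-r$ | $\operatorname{tr}\Lambda+2m\lambda$ |

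### B. Arbitrary Variances and Subspaces

Now allow any matrices $A_i$ and vectors $\beta_i$ in (2). This includes a classifier built from estimated means and subspaces, once its training data is fixed. Let $h_1,\dots,h_L$ be the eigenvalues of $A_2^TA_2-t^2A_1^TA_1$. Define

$$F_\eta(t)\triangleq\sup\Big\{e^{-J(\|v\|)}\prod_{j:\,h_j>\delta}\sqrt{\frac{\delta}{h_j}}\ :\ d_2^2(v)-t^2d_1^2(v)+\sum_{j=1}^L\min(h_j,\delta)<0\Big\}.\tag{6}$$

The supremum is over $v\in\mathbb R^L$ and $\delta>0$, and is zero if no pair qualifies.

*Theorem 2:* For all $L$, all distances of the form (2), all $\eta\in[0,1]$ and all $t>0$,

$$c\,F_\eta(ct)\ \le\ \sup_uP_u(E_1(t))\ \le\ P^*_\eta(t)\ \le\ C\,F_\eta(Ct).\tag{7}$$

*Proof:* See Appendix.

In particular, $P^*_\eta(t)\le C\sup_uP_u(E_1(Ct))$. In this sense, one non-Gaussian direction produces the worst case.

### C. Extension to Ellipsoids

Taking $d_1\equiv1$ in Theorem 2 determines the worst case probability of any ellipsoid $\{d_2<t\}$, with any center, up to universal factors in the probability and the radius.

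For a centered ellipsoid, the bound of [17, Theorem 1.2] has a positive limit as $t\to0$, while (7) has the correct decay. On the other hand, that bound has explicit constants and remains informative when $t^2$ is close to $\mathbb Ed_2^2$, where (7) does not.

## IV. Comparison With the Earlier Analysis

### A. Loss Due to Splitting the Error Event

The proof in [1] bounds the sum $P(d_2\le a)+P(d_1>a)$ and optimizes the level $a$. No sharpening of these two terms can give Theorem 1.

To see this, replace $\Lambda$ by $\epsilon^2\Lambda$ and keep everything else fixed. Assume that $N_2^T\Sigma_1N_2$ has a nonsingular limit as $\epsilon\to0$. By Theorem 1, $P^*_\eta(1)$ has order exactly $\epsilon^{M_2}$. (Orders in this subsection allow factors that depend on the fixed parameters.)

Now take the law $P_u$, with $u$ the column of $N_1$ of largest variance. The density of $A_2\mathbf Z$ is bounded below on the unit ball around $\beta_2$, uniformly for small $\epsilon$. So the first term has order at least $\min(a,1)^{M_2}$. The second term is at least $P(\epsilon\sqrt\lambda|\zeta|>a)$. It exceeds $\epsilon^{M_2/2}$ unless $a/\epsilon$ has order at least $\sqrt{\log(1/\epsilon)}$ for $\eta=1$, or $\log(1/\epsilon)$ for $\eta=0$.

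Splitting therefore loses at least a factor of order $(\log(1/\epsilon))^{M_2/2}$ for Gaussian classes, and $(\log(1/\epsilon))^{M_2}$ for log-concave classes.

### B. Comparison With Subspace LDA

In Case 2 of [1, Section IV-B], $L=2$, the two ANS directions are perpendicular, and $\|\mu_1-\mu_2\|^2$ equals the largest class variance. Let $\gamma\ge16$ be the condition number. Theorem 1 applies with $\eta=0$, $m=1$, $r\le1$ and $\sigma_1^2=\gamma\lambda$, and gives

$$c\gamma^{-1/2}\le P^*_0(1)\le C\gamma^{-1/2}.$$

The average error of subspace linear discriminant analysis has a positive limit as $\gamma\to\infty$, already for Gaussians [1, eq. (22)]. Thus the advantage of PCNSA in this example persists in the worst case over log-concave classes.

## V. Conclusions and Future Directions

The worst case PCNSA error over log-concave classes was determined up to a universal factor and a universal rescaling of the threshold. For small ANS variances, it was given in closed form up to a universal factor per ANS dimension.

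We have not computed the constants, so the bound of [1] may be numerically smaller for a particular Gaussian problem. Also, the two sides of (7) can be far apart when $F_\eta$ changes rapidly with $t$. Good numerical constants and averaging over the training data are left for future work.

## Appendix: Proofs for Section III

We use the following known facts. Here $h(\cdot)$ is differential entropy.

**(F1)** Affine images and conditioning on convex sets preserve log-concavity. A log-concave scalar $\xi$ of mean zero and variance one has density at most $1$ everywhere and at least $1/8$ at zero. It satisfies $\mathbb E\xi^4\le C$ and $P(\xi\ge0)\ge1/e$ [23].

Consequently, conditioning a log-concave vector of covariance $S$ on an event of probability at least $1/e$ gives a covariance between $S/(12e^2)$ and $eS$. The lower bound holds because a scalar density bounded by $B$ has variance at least $1/(12B^2)$. Also, $0\le b\le1$ by (3).

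**(F2)** For a log-concave vector $\mathbf W$, any norm, $a>0$ and $s\ge1$ [24], [25],

$$P(\|\mathbf W\|>sa)\le P(\|\mathbf W\|>a)^{(s+1)/2}.$$

**(F3)** For a log-concave vector $\mathbf W$, the Euclidean norm and $p\ge1$ [9], [10],

$$(\mathbb E\|\mathbf W\|^p)^{1/p}\le C_1\Big(\mathbb E\|\mathbf W\|+\max_{\|\theta\|=1}(\mathbb E|\theta^T\mathbf W|^p)^{1/p}\Big),$$

where $C_1$ is universal.

**(F4)** A log-concave density on $\mathbb R^n$ with covariance $S$ is at most $C^n(\det S)^{-1/2}$ [11]. Since the Gaussian maximizes entropy, its entropy satisfies $|h-\frac12\log\det S|\le Cn$.

**(F5)** If $f(z)e^{\eta\|z\|^2/2}$ is log-concave, then the covariance $S$ of the density $f$ satisfies $\eta S\preceq I$ [26].

We first rewrite (6). For a symmetric matrix $0\prec\Gamma\preceq I$, put

$$D_i^2(v,\Gamma)=d_i^2(v)+\|A_i\Gamma\|_F^2=\mathbb E\,d_i^2(v+\Gamma\mathbf G).$$

Call $(v,\Gamma)$ *$t$-feasible* if $D_2<tD_1$.

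*Lemma 1:* $F_\eta(t)$ is the supremum of $e^{-J(\|v\|)}\det\Gamma$ over $t$-feasible pairs. In particular, it is nondecreasing in $t$.

*Proof:* Work in an eigenbasis of $A_2^TA_2-t^2A_1^TA_1$, and put $s_j=(\Gamma^2)_{jj}\in(0,1]$. Feasibility reads $d_2^2(v)-t^2d_1^2(v)+\sum_jh_js_j<0$. Formula (6) corresponds to diagonal $\Gamma$ with $s_j^*=\delta/h_j$ if $h_j>\delta$, and $s_j^*=1$ otherwise.

Take any feasible pair. If no $h_j$ is positive, replace $\Gamma$ by $I$. Otherwise, choose $\delta>0$ so that $\sum_{h_j>0}h_js_j^*=\sum_{h_j>0}h_js_j$. Then $s^*$ is feasible. For $h_j>0$, the value $s_j^*$ maximizes $\log s-h_js/\delta$ on $(0,1]$. Summing and using Hadamard's inequality gives $\prod_js_j^*\ge\prod_js_j\ge\det\Gamma^2$. ∎

### Proof of Theorem 1

We use Theorem 2, whose proof below is independent of this one. Choose orthonormal vectors $e_j$ such that

$$d_2^2(z)=\sum_{j\le M_2}(\sigma_je_j^Tz-\alpha_j)^2.$$

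Let $\Pi$ project onto the span of $e_1,\dots,e_m$. Put $z_0=\sum_{j\le m}(\alpha_j/\sigma_j)e_j$ and $R^2=\omega(2r+\omega)$. Then $\|z_0\|=r$ and $\sqrt\lambda R\le\Delta$.

We have $A_1=\Lambda^{1/2}N_1^T$ and $A_2N_1=N_2^TN_1\Lambda^{1/2}$. Since $\sigma_m\|\Pi z\|\le\|A_2z\|$,

$$\|\Pi N_1\|\le\frac{\sqrt\lambda}{\sigma_m}\le\frac{\Delta}{R\sigma_m}.\tag{8}$$

*Upper bound.* Let $C_2$ be the upper constant in (7), and let $(v,\Gamma)$ be $C_2$-feasible. Put

$$x=\max\{1,(\|v\|-r)/\omega\},\qquad y=C_2D_1/\Delta.$$

Then $D_2\le y\Delta$, so $\|\Pi v-z_0\|\le y\Delta/\sigma_m\le y\omega$. Hence $\|\Pi v\|^2\ge r^2-2ry\omega$, and

$$\|(I-\Pi)v\|^2\le(r+x\omega)^2-r^2+2ry\omega\le(x^2+y)R^2.$$

By (8), $\|A_1\Pi v\|\le\sqrt\lambda(\omega/R)(r+x\omega)\le x\Delta$. Thus

$$D_1\le\sqrt{\operatorname{tr}\Lambda}+\|A_1v\|\le\Delta(1+2x+\sqrt y).$$

This gives $y\le C_2(1+2x+\sqrt y)$, and therefore $y\le Cx$.

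Next, $\sum_{j\le m}\sigma_j^2\|\Gamma e_j\|^2\le y^2\Delta^2$. Hadamard's inequality, $\Gamma\preceq I$ and the arithmetic-geometric mean inequality give

$$\det\Gamma\le\prod_{j\le m}\|\Gamma e_j\|\le\prod_{j\le m}\frac{Cx\Delta}{\sqrt m\,\sigma_j}.$$

If $x>1$, convexity gives $J(\|v\|)\ge J(r)+xm$. If $x=1$, then $\|v\|\ge r-C\omega$. Since $0\le J'(r)\omega\le m$, this gives $J(\|v\|)\ge J(r)-Cm$. In both cases, $J(\|v\|)\ge J(r)+(x-C)m$. As $xe^{-x}\le1$, Lemma 1 and (7) give (4).

*Lower bound.* Now (8) gives $\|\Pi N_1\|\le\omega/(2R)\le1/2$. Hence

$$\|A_1(I-\Pi)\|_F^2\ge\tfrac34\operatorname{tr}\Lambda,\qquad\|A_1(I-\Pi)\|^2\ge\tfrac34\lambda.$$

Choose a unit vector $n$ with $\Pi n=0$ and $\|A_1n\|^2\ge3\lambda/4$. Choose its sign so that $(A_1n)^TA_1z_0\ge0$. Let $c_2\le1$ be the lower constant in (7), and set

$$v=z_0+Rn,\qquad\Gamma=I-\Pi+\sum_{j\le m}\frac{c_2\Delta}{2\sqrt m\,\sigma_j}e_je_j^T.$$

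Then $\Gamma\preceq I$, $D_2=c_2\Delta/2$ and $D_1^2\ge3\Delta^2/4$. So the pair is $c_2$-feasible. Also $\|v\|=r+\omega$, so $J(\|v\|)=J(r)+m$. Lemma 1 and (7) give (5). ∎

### Proof of Theorem 2

We construct a weight, use it to bound the probability of convex sets, and then reduce the error event to convex sets.

*Lemma 2:* There is a nonnegative, nondecreasing $C^1$ function $w$ on $\mathbb R$ that is both convex and log-concave, with $w(0)=1$ and $w(s)\le(1+2|s|)^2$. For every log-concave $\xi$ of mean zero and variance one, it satisfies

$$1\le\mathbb Ew(\xi)\le9,\qquad\mathbb E\,\xi w'(\xi)\le25,\qquad\mathbb E[w'(\xi)-(b+\eta\xi)w(\xi)]\ge0.\tag{9}$$

*Proof:* For $\eta=1$, take $w=1$. For $\eta<1$, we construct $w$ up to a positive factor. Put $x=s+s_0$, and let $w=0$ for $x\le0$. For $x>0$, let $w=x^2$ if $\eta=0$. If $0<\eta<1$, let

$$w=\ell(x)-1+\eta s_0x,\qquad\ell(x)=\mathbb Ee^{-\eta xU},\qquad U=\zeta+s_0\ge0.$$

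Integration by parts and (3) give $\ell'-(b+\eta s)\ell=-b$. Using (3) again,

$$w'-(b+\eta s)w=\eta^2(s+s_0)(1-s_0s),\qquad s>-s_0.$$

For $\eta=0$, the same identity holds with the factor $\eta^2$ deleted. For $s\le-s_0$, the left side is zero and the polynomial on the right is nonpositive. That polynomial has mean zero at $s=\xi$. This proves the last inequality in (9).

On $x\ge0$, the derivative $w'$ equals $2x$ or $\eta\,\mathbb E[U(1-e^{-\eta xU})]$. It is increasing, concave and zero at $x=0$. So $w$ is convex and $w/x^2$ is nonincreasing. Also, $w$ is log-concave, being the integral of a log-concave function.

Since $U\ge0$ has density at most one, $s_0=\mathbb EU\ge1/2$. Normalizing $w(0)=1$ now gives $w(s)\le(1+2|s|)^2$. The remaining claims follow from Jensen's inequality and from $sw'(s)\le w(2s)-w(s)\le(1+4|s|)^2$. ∎

*Lemma 3:* There is a universal $\kappa\ge1$ with the following property. Let $\mathbf Z$ have density $f\in\mathcal F_\eta$, and let $K$ be convex with $P(K)>0$. Let $v$ be the mean of $\mathbf Z$ given $K$, and let $\tau_1^2,\dots,\tau_L^2$ be the eigenvalues of its conditional covariance. Then

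$$P(K)\le C\exp\Big(-J(\|v\|)-\frac1\kappa\sum_{\tau_j>\kappa}\tau_j\Big)\prod_{j=1}^L\min(1,\kappa\tau_j).\tag{10}$$

*Proof:* Write $v=ru$, with $r\ge0$ and $\|u\|=1$, and put $\xi=u^T\mathbf Z$. Use coordinates in which the conditional covariance is $S=\operatorname{diag}(\tau_j^2)$. Their order will be chosen in Step 3.

*1) Two auxiliary vectors.* Let $K'=K\cap\{u^Tz\ge r\}$, and let $\mathbf Y$ have the law of $\mathbf Z$ given $K'$. By (F1), $P(K')\ge P(K)/e$ and $cS\preceq\operatorname{Cov}\mathbf Y\preceq CS$.

Let $\mathbf V$ have the log-concave density $f(z)w(u^Tz)/\mathbb Ew(\xi)$. This density is at most $(1+2|u^Tz|)^2f(z)$, and is at least $f(z)/9$ on $\{u^Tz\ge0\}$. Hence (F1) gives $cI\preceq\operatorname{Cov}\mathbf V\preceq CI$.

Couple the vectors by the Knothe map, $\mathbf Y=\Psi(\mathbf V)$. Its $j$th component depends only on $z_1,\dots,z_j$. It is the increasing function of $z_j$ that matches the conditional distributions of $V_j$ and $Y_j$ given the preceding coordinates.

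All marginal densities are log-concave, and so are positive and continuous inside their supports. Thus $\psi_j=\partial\Psi_j/\partial z_j$ exists there and is the ratio of the two conditional densities. Put $a_j=\mathbb E\log\psi_j(\mathbf V)$. Then

$$\sum_{j\le n}a_j=h(Y_1,\dots,Y_n)-h(V_1,\dots,V_n).$$

By (F4), for every ordering of the coordinates and a universal $C_0$,

$$\Big|\sum_{j\le n}(a_j-\log\tau_j)\Big|\le C_0n,\qquad1\le n\le L.\tag{11}$$

*2) Interpolation.* For $0\le\epsilon<1$, define

$$\mathcal M(\epsilon)=\int f(z)\,w\Big(\frac{u^Tz-\epsilon r}{1-\epsilon}\Big)dz.$$

Substitute $z=(1-\epsilon)x+\epsilon\Psi(x)$, with $x$ in the interior of the support of $\mathbf V$. This map is triangular and increasing, so the substitution can be made one coordinate at a time. It gives a lower bound on the integral.

Since $u^T\Psi(x)\ge r$, the argument of $w$ is at least $u^Tx$. Assumption 2 of Section II-A therefore gives

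$$\frac{\mathcal M(\epsilon)}{\mathcal M(0)}\ge\mathbb E\Big[\Big(\frac{f(\mathbf Y)}{f(\mathbf V)}\Big)^{\epsilon}e^{\eta\epsilon(1-\epsilon)\|\mathbf Y-\mathbf V\|^2/2}\prod_j(1-\epsilon+\epsilon\psi_j(\mathbf V))\Big].$$

Take logarithms and apply Jensen's inequality. Apply it again to the convex function $a\mapsto\log(1-\epsilon+\epsilon e^a)$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives

$$\frac{\mathbb E[(\xi-r)w'(\xi)]}{\mathbb Ew(\xi)}\ge\mathbb E\log\frac{f(\mathbf Y)}{f(\mathbf V)}+\frac\eta2\mathbb E\|\mathbf Y-\mathbf V\|^2+\sum_j(e^{a_j}-1).\tag{12}$$

Differentiation of $\mathcal M$ is justified by the polynomial growth of $w'$.

Now $\mathbb E\log f(\mathbf Y)=\log P(K')-h(\mathbf Y)$. Nonnegativity of relative entropy gives $\mathbb E\log f(\mathbf V)\le-h(\mathbf V)$. So the first term on the right of (12) is at least $\log P(K')-\sum_ja_j$.

Also, with $\bar s=\mathbb Eu^T\mathbf V=\mathbb E[\xi w(\xi)]/\mathbb Ew(\xi)$,

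$$\mathbb E\|\mathbf Y-\mathbf V\|^2\ge(r-\bar s)_+^2\ge r^2-2r\bar s.$$

Substituting these estimates in (12) and using (9), we get

$$\log P(K')\le25-J(r)-\sum_j(e^{a_j}-1-a_j).\tag{13}$$

*3) The remainder.* Choose $\kappa\ge e^{1+C_0}$ so large that

$$e^{-C_0}\tau-1-C_0-\log\tau\ge\tau/\kappa\qquad\text{for all }\tau>\kappa.$$

List first the $n$ coordinates with $\tau_j>\kappa$, in decreasing order. List next the $k$ coordinates with $\tau_j<1/\kappa$, and then the rest.

Put $l_j=\log\tau_j-C_0$. By (11), the partial sums of $a_j-l_j$ are nonnegative. Since $e^{l_j}$ is nonincreasing for $j\le n$, summation by parts gives

$$\sum_{j\le n}e^{a_j}\ge\sum_{j\le n}e^{l_j}(1+a_j-l_j)\ge e^{-C_0}\sum_{j\le n}\tau_j.$$

Every summand in (13) is nonnegative. Keeping the first $n+k$ and using (11),

$$\begin{aligned}\sum_j(e^{a_j}-1-a_j)&\ge e^{-C_0}\sum_{j\le n}\tau_j-\sum_{j\le n+k}(1+C_0+\log\tau_j)\\&\ge\frac1\kappa\sum_{\tau_j>\kappa}\tau_j-\sum_{\tau_j<1/\kappa}\log(\kappa\tau_j).\end{aligned}$$

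Together with (13) and $P(K)\le eP(K')$, this proves (10). ∎

*Lemma 4:* Let $\mathbf Z$ have a log-concave density. Let $B(t)$ be the supremum of $P(K)$ over convex sets with $P(K)>0$ and

$$\mathbb E[d_2^2\mid K]<t^2\,\mathbb E[d_1^2\mid K].\tag{14}$$

Put $B(t)=0$ if there are no such sets. Then $P(E_1(t))\le C\,B(Ct)$.

*Proof:* By rescaling $d_1$, assume $t=1$. Set $\epsilon=1/(36eC_1)$ and $B=B(2/\epsilon)$. For $n\in\mathbb Z$, define

$$K_n=\{\max(d_1,d_2)\le3^n\},\quad q_n=P(K_n),\quad\pi_n=P(d_2<d_1,\ 3^{n-1}<d_1\le3^n).$$

Then $P(E_1(1))=\sum_n\pi_n$ and $\pi_n\le\min(q_n,1-q_{n-1})$. We claim that

$$\pi_nq_n\le4e^2B^2.\tag{15}$$

Assume $\pi_n>0$. Put $\rho=3^n$ and $p=2+\log(q_n/\pi_n)$. Write $P_n,\mathbb E_n$ for conditioning on the convex set $K_n$. If $\mathbb E_nd_1\ge\epsilon\rho$, then $K_n$ satisfies (14) at threshold $2/\epsilon$. So $q_n\le B$, and (15) follows.

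Suppose instead that $\mathbb E_nd_1<\epsilon\rho$. We have

$$(\mathbb E_nd_1^p)^{1/p}\ge\frac\rho3\Big(\frac{\pi_n}{q_n}\Big)^{1/p}\ge\frac{\rho}{3e}.$$

By (F3), there is a unit vector $\theta$ for which $\xi=\theta^T(A_1\mathbf Z-\beta_1)$ satisfies $(\mathbb E_n|\xi|^p)^{1/p}\ge11\epsilon\rho$.

If $P_n(|\xi|>2\epsilon\rho)\le e^{-p/2}$, then (F2) gives $P_n(|\xi|>2\epsilon\rho s)\le e^{-ps/4}$ for $s\ge1$. Thus $|\xi|$ is stochastically dominated by $2\epsilon\rho(1+4\mathcal E/p)$, with $\mathcal E$ standard exponential. Since $(\mathbb E\mathcal E^p)^{1/p}\le p$, we would get $(\mathbb E_n|\xi|^p)^{1/p}\le10\epsilon\rho$, a contradiction.

So one of the two convex sets $K_n\cap\{\pm\xi>2\epsilon\rho\}$ has probability at least

$$q_ne^{-p/2}/2=\sqrt{\pi_nq_n}/(2e).$$

On that set, $d_2\le\rho<d_1/(2\epsilon)$, so its probability is at most $B$. This proves (15).

To sum over $n$, put $x_n=-\log(1-q_n)\in[0,\infty]$. Apply (F2) to $(A_1\mathbf Z-\beta_1,A_2\mathbf Z-\beta_2)$, normed by the larger of its two Euclidean lengths. This gives $x_{n+1}\ge2x_n$.

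If $0<q_n\le1/2$, then $q_n\le x_n\le2q_n$, so

$$\pi_n\le\min(x_n,\,8e^2B^2/x_n).$$

Splitting at $x_n=B$ bounds the sum of these terms by two geometric series, with total at most $CB$.

If $q_n>1/2$, then

$$\pi_n\le\min(8e^2B^2,\,e^{-x_{n-1}})\le CBe^{-x_{n-1}/2}.$$

For all but at most one of these indices, $x_{n-1}\ge\log2$. By the doubling property, these terms also sum to at most $CB$. ∎

*Upper bound in (7).* Fix $f\in\mathcal F_\eta$. By Lemma 4, it suffices to show that $P(K)\le CF_\eta(Ct)$ for every convex $K$ satisfying (14). Take $v,\tau_j$ from Lemma 3, with corresponding orthonormal eigenvectors $u_j$. For signs $\epsilon_j=\pm1$, define

$$\Gamma=\sum_j\min(1,\kappa\tau_j)u_ju_j^T,\qquad y=\frac1{2\kappa}\sum_{\tau_j>\kappa}\epsilon_j\tau_ju_j,$$

$$U_i=d_i^2(v)+\|A_iy\|^2+\|A_i\Gamma\|_F^2.$$

The average of $U_i$ over all signs is $d_i^2(v)+\sum_j\gamma_j\|A_iu_j\|^2$, where $\tau_j^2/(4\kappa^2)\le\gamma_j\le2\kappa^2\tau_j^2$. On the other hand,

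$$\mathbb E[d_i^2\mid K]=d_i^2(v)+\sum_j\tau_j^2\|A_iu_j\|^2.$$

By (14), some choice of signs has $U_2<8\kappa^4t^2U_1$. Replacing $y$ by $-y$ does not change $U_i$, so we may assume $v^Ty\le0$.

Let $v'$ be whichever of $v$ and $v+y$ has the larger value of $d_1$. Then $\|A_1y\|\le2d_1(v')$, and so

$$U_1\le5D_1^2(v',\Gamma),\qquad D_2^2(v',\Gamma)\le2U_2.$$

Thus $(v',\Gamma)$ is $9\kappa^2t$-feasible.

By (F5), applied to the conditional density, $\eta\tau_j^2\le1$. Using also $b\le1$ and $\|v'\|^2\le\|v\|^2+\|y\|^2$, we obtain

$$J(\|v'\|)\le J(\|v\|)+\|y\|+\frac\eta2\|y\|^2\le J(\|v\|)+\frac1\kappa\sum_{\tau_j>\kappa}\tau_j.$$

Lemmas 3 and 1 now give $P(K)\le Ce^{-J(\|v'\|)}\det\Gamma\le CF_\eta(9\kappa^2t)$.

*Lower bound in (7).* Let $(v,\Gamma)$ be $t$-feasible, and write $v=ru$ with $r\ge0$ and $\|u\|=1$. Put $\mathbf W=v+\Gamma\mathbf G$.

Markov's inequality gives $P(d_2(\mathbf W)>\sqrt8D_2)\le1/8$. If $P(d_1(\mathbf W)\le a)\ge1/8$, then integrating the tail in (F2) gives $D_1\le Ca$. Hence $P(d_1(\mathbf W)\le cD_1)\le1/8$. Therefore, for a universal $C_3$,

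$$P\big(d_2(\mathbf W)<C_3t\,d_1(\mathbf W)\big)\ge3/4.\tag{16}$$

Let $\mathcal I=[-1,0]$ if $r\ge1$, and $\mathcal I=[0,1]$ otherwise. The variable $u^T\Gamma\mathbf G$ is a centered normal of variance at most one, so it lies in $\mathcal I$ with probability at least $1/3$. For $s\in\mathcal I$, we have $r+s\ge0$ and $J(r+s)\le J(r)+4$. By (F1), $g(r+s)\ge ce^{-J(r)}$.

Let $\phi_L$ be the standard normal density on $\mathbb R^L$. Whenever $u^Ty\in\mathcal I$, the density of $P_u$ at $v+y$ is at least

$$ce^{-J(r)}\phi_L(y)\ge ce^{-J(r)}\phi_L(\Gamma^{-1}y).$$

The right side is $ce^{-J(r)}\det\Gamma$ times the density of $\mathbf W$ at $v+y$. With (16), this gives

$$P_u(E_1(C_3t))\ge c\,e^{-J(r)}\det\Gamma\,\Big(\frac34+\frac13-1\Big).$$

Taking the supremum over feasible pairs and replacing $t$ by $t/C_3$ proves the first inequality in (7). The middle inequality holds because the density of $P_u$ is in $\mathcal F_\eta$. ∎
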